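# A Short Proof of the Asymptotic Theory for Functional Principal Component Analysis of Spatio-Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Guan (2014) fit a spatio-temporal log-Gaussian Cox process by two spline likelihoods. Their main results are the asymptotic normality of the regression estimator and convergence rates for the estimated trend and covariance function. We derive these results from one fixed point proposition, applied once to each likelihood. The proof covers their whole range of knot numbers and neighborhood radii. It needs no preliminary consistency result, empirical process bound or central limit theorem for mixing fields.

The covariance rate requires two clarifications of the hypotheses. Their moment condition, which is written for an unspecified regression coefficient, is used at twice the true coefficient. If there are infinitely many principal components, the stated bias order is obtained when the Lipschitz constants of their spatial covariances are square summable. Examples show that the rate can fail if either requirement is simply omitted.

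**Keywords:** Composite likelihood; Cumulants; Fixed point; Functional data; Log-Gaussian Cox process; Splines

## 1 Introduction

Log-Gaussian Cox processes (Møller et al., 1998) are standard models for clustered events. Li and Guan (2014), hereafter LG, treat the latent Gaussian field as spatially correlated functional data. They estimate the mean components by a Poisson likelihood and the temporal covariance by a composite likelihood of nearby pairs. Their Theorem 3 gives the convergence rate of the covariance estimator, and hence of the principal components. Their Theorems 1 and 2 concern the first stage. We prove all three.

The usual theory for concave spline likelihoods (Stone, 1994; Huang, 2001; Huang and Su, 2021) works in an $L^2$ ball small enough to lie inside a fixed ball of the supremum norm. For a bivariate spline with $K_2^2$ coefficients, this requires $K_2$ times the convergence rate to vanish. In particular, $K_2^4$ must be small relative to the effective sample size, whereas LG ask this only of $K_2^2$. Cattaneo et al. (2024), who treat much more general losses, have a comparable restriction for spline bases. Lin et al. (2024) study a different, cross-fitted estimator of a semiparametric intensity with bounded covariates.

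The only earlier proofs of LG's theorems that we know of are in their online supplement. We have not seen it and use nothing from it, so our comparison is with the general theory just described.

Our argument is short for three reasons. First, we solve the score equations directly in a ball of the supremum norm. This gives existence, uniform consistency and the $L^2$ rate at once, for both likelihoods and with the plug-in error included. Second, the regression coefficient is then left with a concave problem of fixed dimension, so we never invert the joint Hessian. Third, we apply mixing only to averages of the covariate. Everything else follows from the explicit Poisson and log-Gaussian structure.

The individual devices are known.

- The supremum norm bound for inverse spline Gram matrices goes back to de Boor (1976) and Demko (1977). See Stone (1990) and Huang (2003) for statistical uses.
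- Ravikumar et al. (2011) apply Brouwer's theorem in the supremum norm to a different likelihood.
- The profiling and concavity arguments follow Severini and Wong (1992) and Hjort and Pollard (1993).
- The cumulant method for point processes is classical (see Biscio and Lavancier, 2016). Yang and Guan (2024) show that stationary log-Gaussian Cox processes with integrable covariance have integrable cumulants.

Sections 2 and 3 recall the model and the estimators, and Section 4 states the results. Appendix A lists the assumptions and Appendix B contains the complete proofs. The two examples, which the proofs do not use, are in Appendix C.

## 2 Model Assumptions

Write $x=(s,t)\in\mathbb R^2\times T$ with $T=[0,1]$. Let $Z(x)\in\mathbb R^d$ be a covariate field, and let
$$X(s,t)=\mu(t)+\sum_{j=1}^p\xi_j(s)\psi_j(t),\qquad p\le\infty .$$
The $\psi_j$ are orthonormal. The $\xi_j$ are independent, centered, stationary Gaussian fields with covariance functions $C_j$ and variances $\omega_j$. The fields $Z$ and $X$ are jointly measurable and, as is implicit in LG's intensity formulas, independent. Given both, $N$ is a Poisson process with intensity $\Lambda=\exp(Z^{\rm T}\beta_0+X)$. It is observed on $W=D\times T$.

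For $\mathbf t=(t_1,t_2)$, put
$$R(u,\mathbf t)=\sum_jC_j(u)\psi_j(t_1)\psi_j(t_2),\qquad R_0=R(0,\cdot),\qquad G(x_1,x_2)=e^{R(s_2-s_1,\mathbf t)} .$$
Given $Z$ alone, $N$ has intensity $\lambda(x)=\exp\{Z(x)^{\rm T}\beta_0+\gamma_0(t)\}$, where $\gamma_0(t)=\mu(t)+R_0(t,t)/2$. By the Gaussian moment generating function, its factorial moment densities are
$$E\Big\{\prod_{i=1}^k\Lambda(x_i)\,\Big|\,Z\Big\}=\prod_{i=1}^k\lambda(x_i)\prod_{i<l}G(x_i,x_l).\tag{1}$$

## 3 Estimation procedure

### 3.1 Estimation of the mean components

Let $\mathcal S_1$ be the $K_1$-dimensional space of splines of order $r_1$ on $T$ with equally spaced knots. The estimator $(\hat\beta,\hat\gamma)$ maximizes
$$\ell(\beta,\gamma)=\int_W(Z^{\rm T}\beta+\gamma)\,dN-\int_We^{Z^{\rm T}\beta+\gamma}\,dx$$
over $\mathbb R^d\times\mathcal S_1$. Put $\hat\lambda=\exp(Z^{\rm T}\hat\beta+\hat\gamma)$.

### 3.2 Estimation of the covariance function

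For a radius $\delta$, let
$$a=|D|,\qquad a_\delta=\pi\delta^2a,\qquad \mathcal P=\{(s_1,s_2)\in D^2:|s_1-s_2|<\delta\}.$$
Thus $a_\delta$ is LG's $|D_n||D_\delta|$, and $|\mathcal P|\le a_\delta$. For a field $f$, define
$$M[f](\mathbf t)=a_\delta^{-1}\iint_{\mathcal P}f(s_1,t_1)f(s_2,t_2)\,ds_1ds_2 .$$
Let $\nu_2$ place mass $1/a_\delta$ at $(t_1,t_2)$ for each ordered pair of distinct events with $(s_1,s_2)\in\mathcal P$. Let $\mathcal S_2$ be the $K_2^2$-dimensional space of tensor product splines of order $r_2$ with equally spaced knots. The covariance estimator is
$$\hat R=\arg\max_{g\in\mathcal S_2}\Big\{\int g\,d\nu_2-\int e^gM[\hat\lambda]\,d\mathbf t\Big\}.$$
This is the solution of LG's estimating equation (16). Their display (14) evaluates both intensities at $s_1$. We follow (16), which is also the form in their Assumption 8.

## 4 Asymptotic properties

As in LG, the domains $D=D_n$ have area and perimeter
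$$|D_n|\asymp n^2,\qquad|\partial D_n|\asymp n.\tag{2}$$
We use only the consequences that $a\to\infty$ and $|D\cap(D-u)|/a\to1$ for each fixed $u$. Write $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms. Define the residual measure $d\varepsilon=dN-\lambda\,dx$ and
$$\mu_Z(t)=\frac{E(Z\lambda)(s,t)}{E\lambda(s,t)},\qquad\Sigma=\int_TE\{(Z-\mu_Z)^{\otimes2}\lambda\}\,dt,\qquad S_n=a^{-1/2}\int_W(Z-\mu_Z)\,d\varepsilon .$$

**Theorem 1.** *Under (2) and Assumptions 1–4 in Appendix A, the limit $\Omega=\lim{\rm var}(S_n)$ exists, $(\hat\beta,\hat\gamma)$ exists with probability tending to one, and*
$$a^{1/2}(\hat\beta-\beta_0)\to{\rm Normal}(0,\Sigma^{-1}\Omega\Sigma^{-1})$$
*in distribution. Moreover, $\|\hat\gamma-\gamma_0\|_\infty=o_p(1)$ and*
$$\|\hat\gamma-\gamma_0\|=O_p(\rho),\qquad\rho=(K_1/a)^{1/2}+K_1^{-r_1}.$$

This contains LG's Theorem 2 and implies their Theorem 1. For the covariance estimator, the bias from pooling distinct locations is measured by
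$$\chi_\delta=\sup_{|u|<\delta}\|R(u,\cdot)-R_0\|=\sup_{|u|<\delta}\Big[\sum_j\{C_j(u)-\omega_j\}^2\Big]^{1/2}.$$

**Theorem 2.** *Under (2) and Assumptions 1–7, $\hat R$ exists with probability tending to one, $\|\hat R-R_0\|_\infty=o_p(1)$, and*
$$\|\hat R-R_0\|=O_p\big(K_2a_\delta^{-1/2}+\chi_\delta+K_2^{-r_2}+\rho\big).$$
*In particular, if $|C_j(u)-\omega_j|\le M_j|u|$ with $\sum_{j=1}^pM_j^2<\infty$, then*
$$\|\hat R-R_0\|=O_p\big\{K_2a_\delta^{-1/2}+\delta+K_2^{-r_2}+(K_1/a)^{1/2}+K_1^{-r_1}\big\}.\tag{3}$$

The bound (3) is LG's Theorem 3. For finite $p$, the condition on the $M_j$ is exactly their Assumption 6. For $p=\infty$, a common Lipschitz constant does not suffice (Example 2). The rate passes to the eigenvalues and eigenfunctions through the perturbation bounds of Hall and Hosseini-Nasab (2006), as in LG's Corollary 1.

## Appendix A: Assumptions for the theoretical results

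### A.1 Notation

We write $\lesssim$ for an inequality up to a nonrandom constant independent of $n$, and "whp" for "with probability tending to one".

Let $\alpha(h)$ be the supremum of the strong mixing coefficients between $\sigma\{Z(s,\cdot):s\in E_1\}$ and $\sigma\{Z(s,\cdot):s\in E_2\}$. Here $E_1$ and $E_2$ have at most two points each and are at distance at least $h$. Finite sets have area zero, so each of LG's coefficients $\alpha_{k,l}$ dominates $\alpha$.

We read LG's moment condition as uniform in $t$:
$$\sup_tE\big|Z(s,t)\exp\{Z(s,t)^{\rm T}\beta\}\big|^C<\infty\quad\text{for some }C>2.\tag{A.1}$$

### A.2 Assumptions

1. $\gamma_0$ and $\mu_Z$ belong to $C^{r_1}(T)$.
2. $Z$ is strictly stationary in $s$, $\sum_{h\ge1}h\alpha(h)<\infty$, and $\sup_{\mathbf t}\int_{\mathbb R^2}|e^{R(u,\mathbf t)}-1|\,du<\infty$.
3. $\Sigma$ is positive definite, $\inf_tE\lambda>0$, and $\sup_tE\exp(Z^{\rm T}\beta)<\infty$ for $\beta$ near $\beta_0$. Condition (A.1) holds at $\beta=\beta_0$.
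4. $K_1\asymp a^{\upsilon_1}$ with $1/(4r_1)<\upsilon_1<1/2$.
5. $R_0\in C^{r_2}(T^2)$, each $C_j$ is continuous at $0$, and $\inf_{\mathbf t}EM[\lambda](\mathbf t)\gtrsim1$.
6. Condition (A.1) holds at $\beta=2\beta_0$.
7. $\delta\to0$, $a_\delta\to\infty$, and $K_2\asymp a_\delta^{\upsilon_2}$ with $0<\upsilon_2<1/2$.

LG state their moment condition for a generic $\beta$, without giving its range. If $\beta$ ranges over their parameter space $\mathbb R^d$, then our Assumptions 1–7 follow from their Assumptions 1–9. If it ranges only over a neighborhood of $\beta_0$, our Assumptions 1–4 still follow, but (3) is false in general (Example 1). We do not claim that Assumption 6 is the weakest possible.

We do not need their fourth-order correlation condition, their condition on $\alpha_{k,\infty}$, or any mixing of $N$ or the $\xi_j$.

## Appendix B: Technical proofs

Throughout, $m=1$ refers to the first stage under the assumptions of Theorem 1, and $m=2$ to the second stage under those of Theorem 2. We write $K,r,\mathcal S$ for $K_m,r_m,\mathcal S_m$. In both cases $K\to\infty$ and $K=o(a^{1/2})$.

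### B.1 Preliminaries

**An envelope.** Condition (A.1) at $m\beta_0$ bounds $E\lambda^{mC}$ uniformly in $t$, because $\lambda$ is bounded where $|Z|\le1$. Assumption 3 bounds $E\lambda e^{c|Z|}$ for a small $c>0$. Since $mC>2m$, Hölder's inequality gives an $\eta>0$ such that
$$V=\lambda e^{\eta|Z|}\quad\text{satisfies}\quad\sup_tEV^{2m}<\infty.\tag{B.1}$$

**Splines.** We use the following standard facts (Schumaker, 1981).

- The $K^m$ B-splines $B_j$ of $\mathcal S$ are nonnegative, sum to one, and are supported in boxes of side $O(1/K)$.
- $B_jB_k=0$ if $j$ and $k$ differ by more than $r$ in some coordinate.
- $\|\sum c_jB_j\|^2\asymp K^{-m}\sum c_j^2$.
- Every function in $C^r(T^m)$ is within $O(K^{-r})$ of $\mathcal S$ in the supremum norm.

For a signed measure $\nu$ on $T^m$, or a function regarded as a density, put
$$[\nu]_j=K^m\int B_j\,d\nu,\qquad\|\nu\|_{K,\infty}=\max_j|[\nu]_j|,\qquad\|\nu\|_{K,2}^2=K^{-m}\sum_j[\nu]_j^2 .$$
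The facts above give, for $f\in\mathcal S$,
$$\|f\|_\infty\lesssim K^{m/2}\|f\|,\qquad\Big|\int f\,d\nu\Big|\lesssim\|f\|\,\|\nu\|_{K,2},\qquad\|\nu\|_{K,\infty}\le K^{m/2}\|\nu\|_{K,2}.\tag{B.2}$$
Since $[\varphi H]_j^2\le[\varphi^2]_j[H^2]_j$, any two functions $\varphi$ and $H$ satisfy
$$\|\varphi H\|_{K,q}\lesssim\|\varphi\|_q\,\|H^2\|_{K,\infty}^{1/2},\qquad q=2,\infty.\tag{B.3}$$

**Averages of the covariate.** Let $F$ and $F'$ be random elements of a separable Hilbert space, with norms at most $L$, whose $\sigma$-fields have strong mixing coefficient $\alpha$. Then
$$|E\langle F,F'\rangle-\langle EF,EF'\rangle|\le CL^2\alpha$$
for an absolute constant $C$ (Dehling and Philipp, 1982; see also Merlevède et al., 1997).

**Lemma 1.** *Let $F(s)$ be a Hilbert-valued function of $s$, $Z(s,\cdot)$ and $Z(s+u,\cdot)$, where $|u|\lesssim1$. Put $\bar F=a^{-1}\int_D(F-EF)\,ds$.*

*(a) If $\|F(s)\|\le L$, then $E\|\bar F\|\lesssim La^{-1/2}$.*

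*(b) If $E\|F(s)\|^2\lesssim1$, then $E\|\bar F\|\lesssim a^{-1/4}$.*

*Proof.* In case (a),
$$E\|\bar F\|^2\lesssim L^2a^{-1}\int_{\mathbb R^2}\alpha\{(|v|-|u|)_+\}\,dv\lesssim L^2/a .$$
In case (b), split $F$ according to whether $\|F\|\le L$. This gives $E\|\bar F\|\lesssim La^{-1/2}+1/L$. Take $L=a^{1/4}$. ∎

### B.2 One proposition for both likelihoods

Let $g_0=\gamma_0$ if $m=1$ and $g_0=R_0$ if $m=2$. Define
$$w_1[f](t)=a^{-1}\int_Df(s,t)\,ds,\qquad w_2[f]=e^{R_0}M[f].$$
As functions of the spline $g$, both normalized likelihoods have, up to an additive constant, the form
$$\mathcal L(g)=\int g\,d\nu-\int e^{g-g_0}w_m[\tilde\lambda],\qquad\tilde\lambda=\lambda\exp\{Z^{\rm T}b+\Delta(t)\}.$$

**Proposition 1.** *There are a constant $\epsilon_0>0$ and events of probability tending to one on which $\|w_m[\lambda]\|_{K,\infty}\lesssim1$ and the following holds simultaneously for all $\nu$, $b$ and $\Delta$. Put $\zeta=\nu-w_m[\lambda]$ and*
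$$\sigma_q=\|\zeta\|_{K,q}+K^{-r}+|b|+\|\Delta\|_q .$$
*If $\sigma_\infty\le\epsilon_0$, then $\mathcal L$ has a unique maximizer $\hat g$ in $\mathcal S$, and $\|\hat g-g_0\|_q\lesssim\sigma_q$ for $q=2,\infty$.*

*Proof.* Take $\epsilon_0\le\min(1,\eta/2)$. Choose $g^*\in\mathcal S$ with $\|g^*-g_0\|_\infty\lesssim K^{-r}$, and put $w=e^{g^*-g_0}w_m[\tilde\lambda]$. Writing $g=g^*+f$, we must maximize $\int f\,d\nu-\int e^fw$ over $f\in\mathcal S$.

*Step 1: an upper bound for $w$.* Let $v=w_1[V^m]$ and $H=\sum_{i=1}^mv(t_i)$. We have $\tilde\lambda\lesssim V$ and $|\tilde\lambda-\lambda|\lesssim(|b|+|\Delta|)V$. Also $w_m[V]\lesssim H$, using $2VV'\le V^2+V'^2$ when $m=2$. Hence
$$w+w_m[\lambda]\lesssim H,\qquad|w-w_m[\lambda]|\lesssim\Big\{|g^*-g_0|+|b|+\sum_{i=1}^m|\Delta(t_i)|\Big\}H.\tag{B.4}$$
By (B.1), $Ev$ is bounded. Lemma 1(b) in $L^2(T)$ gives
$$\|H^2\|_{K,\infty}\lesssim1+K\|v-Ev\|^2=1+O_p(Ka^{-1/2}).$$
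So by (B.3), whp,
$$\|w\|_{K,\infty}+\|w_m[\lambda]\|_{K,\infty}\lesssim1,\qquad\|\nu-w\|_{K,q}\lesssim\sigma_q.\tag{B.5}$$

*Step 2: a lower bound for $w$.* Let $w^L=w_m[\lambda I(|Z|\le L)]$. We have $Ew_m[\lambda]\gtrsim1$ and $\lambda I(|Z|>L)\le e^{-\eta L}V$. We can therefore fix $L$ so that $Ew^L\ge c>0$ everywhere. For this $L$ we have $w\gtrsim w^L$.

Lemma 1(a) gives $\|w^L-Ew^L\|=O_p(a^{-1/2})$. When $m=2$, apply it at each lag $u=s_2-s_1$ and average over $|u|<\delta$. By (B.2) and $K=o(a^{1/2})$, whp,
$$\int f^2w\gtrsim c\|f\|^2-\|f\|_\infty\|f\|\,\|w^L-Ew^L\|\gtrsim\|f\|^2\quad\text{for all }f\in\mathcal S.\tag{B.6}$$
The events in Steps 1 and 2 do not depend on $(\nu,b,\Delta)$. The rest of the proof is deterministic.

*Step 3: the fixed point.* The matrix $A=(K^m\int B_jB_kw)_{jk}$ is symmetric and banded, with nonnegative entries and row sums $[w]_j$. By (B.5) and (B.6), its eigenvalues lie in a fixed interval $[c',C']\subset(0,\infty)$. Thus each row of $(I-A/C')^k$ has at most $(2kr+1)^m$ nonzero entries, each at most $(1-c'/C')^k$ in absolute value. Summing the Neumann series shows that the absolute row sums of $A^{-1}$ are bounded.

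For $f=\sum c_jB_j$, the score equations $[\nu-e^fw]_j=0$ are equivalent to
$$\mathbf c=\Phi(\mathbf c):=A^{-1}\big([\nu-w]_j-[(e^f-1-f)w]_j\big)_j .$$
If $\max_j|c_j|\le\tau\le1$, then $\|f\|_\infty\le\tau$. By (B.5), the entries of $\Phi(\mathbf c)$ are then bounded by $C_1(\sigma_\infty+\tau^2)$. Take $\tau=2C_1\sigma_\infty$. For small $\epsilon_0$, the continuous map $\Phi$ sends the cube $\max_j|c_j|\le\tau$ into itself, so it has a fixed point by Brouwer's theorem.

The criterion is strictly concave by (B.6), so the corresponding $f$ is its unique maximizer, and $\|f\|_\infty\lesssim\sigma_\infty$. Testing the score equations against $f$ itself gives
$$\|f\|^2\lesssim\int f(e^f-1)w=\int f\,d(\nu-w)\lesssim\|f\|\sigma_2 .$$
Since $\hat g-g_0=f+(g^*-g_0)$, the proof is complete. ∎

### B.3 Proof of Theorem 1

**Lemma 2.** *Let $f(x)$ be a real function of $Z(x)$ and $t$ for which the right side of (B.7) is finite. Then $\int_Wf\,d\varepsilon$ is centered and*
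$$a^{-1}E\Big(\int_Wf\,d\varepsilon\Big)^2\lesssim\int_TE\{f^2(\lambda+\lambda^2)\}\,dt.\tag{B.7}$$
*If $f$ does not depend on $n$, the left side has a limit $\sigma^2$, and $a^{-1/2}\int_Wf\,d\varepsilon\to{\rm Normal}(0,\sigma^2)$.*

*Proof.* Given $Z$, the variable $Y_n=a^{-1/2}\int_Wf\,d\varepsilon$ is centered. By (1), its conditional variance is
$$\frac1a\int_Wf^2\lambda+\int_{\mathbb R^2}\!\int_{T^2}\{e^{R(u,\mathbf t)}-1\}\Big\{\frac1a\int_{D\cap(D-u)}(f\lambda)(s,t_1)\,(f\lambda)(s+u,t_2)\,ds\Big\}d\mathbf t\,du.\tag{B.8}$$
Taking expectations and using $2|yy'|\le y^2+y'^2$ and Assumption 2 gives (B.7).

By (B.7), restricting $f$ to the set $\{|f|+|Z|+R_0(t,t)\le L\}$ changes $Y_n$ by an amount that tends to zero in $L^2$ as $L\to\infty$, uniformly in $n$. We may therefore assume that $f$, $\lambda$ and $G$ are bounded where $f\ne0$. Then Lemma 1(a), stationarity, (2) and dominated convergence show that (B.8) converges in $L^1$ to a constant $\sigma^2$.

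For the higher cumulants, expand $\prod_{i<l}\{1+(G(x_i,x_l)-1)\}$ in (1) as a sum over graphs, and group the graphs by their connected components. This identifies the conditional factorial cumulant densities of $N$ as
$$\prod_{i=1}^k\lambda(x_i)\sum_{\substack{\text{connected graphs}\\ \text{on }\{1,\dots,k\}}}\ \prod_{\text{edges }il}\{G(x_i,x_l)-1\}.$$
In each graph, keep a spanning tree, bound the other edges by a constant, and integrate out the leaves one at a time using Assumption 2. The absolute integral over $(W\cap\{f\ne0\})^k$ is $O(a)$.

Each conditional cumulant of $\int_Wf\,dN$ is a finite sum of integrals of these densities against products of powers of $f$. Hence the $k$th conditional cumulant of $Y_n$ is $O(a^{1-k/2})$ for $k\ge2$, with a nonrandom constant. The conditional moments of $Y_n$ are therefore bounded and converge in probability to those of ${\rm Normal}(0,\sigma^2)$. The unconditional moments converge too, and the method of moments applies. ∎

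*Proof of Theorem 1.* We first fix $\beta=\beta_0+b$ and maximize over $\gamma$. Apply Proposition 1 with $m=1$, $\Delta=0$ and $\nu(dt)=a^{-1}N(D\times dt)$.

Here $[\zeta]_j=Ka^{-1}\int_WB_j\,d\varepsilon$, so $E[\zeta]_j^2\lesssim K/a$ by (B.7). Hence $\|\zeta\|_{K,2}=O_p\{(K/a)^{1/2}\}$, and $\|\zeta\|_{K,\infty}=o_p(1)$ by (B.2). So whp, for all $b$ in a fixed neighborhood of $0$, the function $\ell(\beta_0+b,\cdot)$ has a unique maximizer $\gamma_0+\Delta_b$. For each fixed $B$, uniformly in $|b|\le Ba^{-1/2}$,
$$\|\Delta_b\|=O_p(\rho),\qquad\|\Delta_b\|_\infty=o_p(1).\tag{B.9}$$
Assumption 4 gives $\rho=o(a^{-1/4})$.

The profile $\Pi(b)=a^{-1}\sup_{\gamma\in\mathcal S}\ell(\beta_0+b,\gamma)$ is concave. By the implicit function theorem it is differentiable near $0$, with gradient equal to the normalized $\beta$-score. Let $\mu^*$ be a vector of splines with $\|\mu^*-\mu_Z\|_\infty\lesssim K^{-r}$. The $\gamma$-score vanishes in the directions $\mu^*$, so we may subtract it:
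$$\nabla\Pi(b)=\frac1a\int_W(Z-\mu^*)\,d\varepsilon-\int_T(e^{\Delta_b}-1)\,w_1[(Z-\mu^*)\lambda]\,dt-\frac1a\int_W(Z-\mu^*)\lambda e^{\Delta_b}(e^{Z^{\rm T}b}-1)\,dx .$$
We evaluate the three terms, uniformly in $|b|\le Ba^{-1/2}$.

- The first is $a^{-1/2}\{S_n+o_p(1)\}$, by (B.7) applied to $\mu_Z-\mu^*$.
- In the second, $w_1[(Z-\mu^*)\lambda]$ has mean $(\mu_Z-\mu^*)E\lambda=O(K^{-r})$. Its norm is thus $O_p(a^{-1/4})$ by Lemma 1(b). By (B.9), the term is $O_p(\rho a^{-1/4})=o_p(a^{-1/2})$.
- The third differs from $\{a^{-1}\int_W(Z-\mu_Z)Z^{\rm T}\lambda\}b$ by at most a constant times $|b|(K^{-r}+\|\Delta_b\|_\infty+|b|)\,a^{-1}\int_WV$. By Lemma 1(b), it equals $\Sigma b+o_p(a^{-1/2})$.

Therefore, uniformly for bounded $z$,
$$a^{1/2}\nabla\Pi(a^{-1/2}z)=S_n-\Sigma z+o_p(1).$$
Since $S_n=O_p(1)$, for each $\tau>0$ this gradient whp points strictly inward on the whole sphere $|z-\Sigma^{-1}S_n|=\tau$. By concavity, a maximizer exists and every maximizer lies inside the sphere. Thus
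$$a^{1/2}(\hat\beta-\beta_0)=\Sigma^{-1}S_n+o_p(1).$$
Lemma 2 and the Cramér–Wold device give the existence of $\Omega$ and the limit law. The claims about $\hat\gamma$ follow from (B.9). ∎

### B.4 Proof of Theorem 2

Apply Proposition 1 with $m=2$, $\nu=\nu_2$, $b=\hat\beta-\beta_0$ and $\Delta=\hat\gamma-\gamma_0$. By Theorem 1, it suffices to show that
$$\|\zeta\|_{K,2}=O_p(Ka_\delta^{-1/2}+\chi_\delta),\qquad\|\zeta\|_{K,\infty}=o_p(1).\tag{B.10}$$
By (B.2), any contribution of order $O_p(a^{-1/2})$ in the first norm satisfies both bounds. We split $\zeta$ into bias, Gaussian noise and Poisson noise:
$$\zeta_1=E(M[\Lambda]\mid Z)-w_2[\lambda],\qquad\zeta_2=M[\Lambda]-E(M[\Lambda]\mid Z),\qquad\zeta_3=\nu_2-M[\Lambda].$$
Note that $R$ is bounded, and so are $E\lambda^4$ and $E\Lambda^4$.

*Bias.* By (1),
$$\zeta_1(\mathbf t)=a_\delta^{-1}\iint_{\mathcal P}\lambda(s_1,t_1)\lambda(s_2,t_2)\{e^{R(s_2-s_1,\mathbf t)}-e^{R_0(\mathbf t)}\}\,ds_1ds_2 .$$
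The Cauchy–Schwarz inequality gives $E\|\zeta_1\|^2\lesssim\chi_\delta^2$. By Mercer's theorem, $\sum_j\omega_j\psi_j^2$ converges uniformly, so $R(u,\cdot)\to R_0$ uniformly as $u\to0$. Hence $\|\zeta_1\|_{K,\infty}\le o(1)\|w_2[\lambda]\|_{K,\infty}=o_p(1)$.

*Gaussian noise.* Write $G_{il}=G(x_i,x_l)$. By (1), the covariance of $\Lambda(x_1)\Lambda(x_2)$ and $\Lambda(x_3)\Lambda(x_4)$ given $Z$ is
$$\prod_{i=1}^4\lambda(x_i)\;G_{12}G_{34}\,(G_{13}G_{14}G_{23}G_{24}-1).$$
Its absolute value has expectation at most a constant times $\sum_{i\le2<l}|G_{il}-1|$. By Assumption 2, this sum has integral $O(a_\delta\delta^2)$ over $\mathcal P\times\mathcal P$. Therefore $E\|\zeta_2\|^2\lesssim\delta^2/a_\delta\lesssim1/a$.

Since $M[\Lambda]=w_2[\lambda]+\zeta_1+\zeta_2$, we have also shown that whp
$$\|M[\Lambda]\|_{K,\infty}\lesssim1.\tag{B.11}$$

*Poisson noise.* Let $E^*$ denote expectation given $(Z,X)$. Put $\kappa=a_\delta/K^2$, which grows like a positive power of $K$ by Assumption 7. Tile the plane by squares $Q$ of side $\delta$. Let $U_{jQ}$ be the sum of $B_j(t_1,t_2)$ over the pairs counted by $\nu_2$ that have $s_1\in Q$. Then
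$$[\zeta_3]_j=\kappa^{-1}\sum_Q(U_{jQ}-E^*U_{jQ}),\qquad\sum_QE^*U_{jQ}=\kappa\,[M[\Lambda]]_j .$$

Let $3Q$ be the concentric square of side $3\delta$, and let $I_j\subset T$ be the union of the supports of the two factors of $B_j$. The variable $U_{jQ}$ depends only on the events in $(D\cap3Q)\times I_j$. If there are $n_{jQ}$ of these, then $U_{jQ}\le n_{jQ}(n_{jQ}-1)$. The squares fall into nine classes within which the sets $3Q$ are disjoint. Within a class, the summands are independent given $(Z,X)$.

Split $U_{jQ}=U'_{jQ}+U''_{jQ}$, where $U'_{jQ}=U_{jQ}I(n_{jQ}\le3)$. Correspondingly, write $[\zeta_3]_j=z'_j+z''_j$.

For $k\ge4$ we have $k^2(k-1)^2\le6k(k-1)(k-2)(k-3)$. The fourth factorial moment of $n_{jQ}$ is at most a constant times $(|D\cap3Q|/K)^4$. Since $\sum_Q|D\cap3Q|=9a$,
$$E(z''_j)^2\le\frac9{\kappa^2}\sum_QE(U''_{jQ})^2\lesssim\frac{a\delta^6}{\kappa^2K^4}\lesssim\frac1a .$$
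So this part is $O_p(a^{-1/2})$ in the first norm of (B.10).

The other part has $0\le U'_{jQ}\le6$, so $\sum_QE^*(U'_{jQ})^2\le6\kappa[M[\Lambda]]_j$. Taking expectations gives
$$E(z'_j)^2\lesssim1/\kappa=K^2/a_\delta .$$
On the event (B.11), apply Bernstein's inequality within each of the nine classes. For each $\tau>0$ there is a $c_\tau>0$ with
$$P\big(\max_j|z'_j|>\tau\mid Z,X\big)\le18K^2e^{-c_\tau\kappa}\to0 .$$
This proves (B.10). Finally, (3) follows from $\chi_\delta\le\delta(\sum_jM_j^2)^{1/2}$. ∎

## Appendix C: Two examples concerning the hypotheses

Take $D=[0,n]^2$, $r_1=r_2=4$, $K_1\asymp a^{1/4}$, $\delta=a^{-1/8}$ and $K_2\asymp a^{1/16}\asymp a_\delta^{1/12}$. LG allow these choices, and (3) becomes $\|\hat R-R_0\|=O_p(\delta)$. In both examples, $Z$ does not depend on $t$ and Theorem 1 applies.

Suppose that (3) holds. Since $K_2\delta\to0$, (B.2) gives $\|\hat R-R_0\|_\infty=o_p(1)$. The function $H=2w_1[V^2]$ is constant in time and is $O_p(1)$. The score equations for $\hat R$, together with (B.4) for $g^*=\hat R$, then give
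$$\|\zeta\|_{K,2}=O_p(\delta),\qquad\zeta=\nu_2-w_2[\lambda].\tag{C.1}$$
We contradict (C.1) in each example. Let $c(u)=(1-\frac32|u|+\frac12|u|^3)I(|u|\le1)$ be the spherical covariance function.

**Example 1 (moments only near $\beta_0$).** Let $Z(s)=\sum_iE_iI(|s-y_i|\le1)$, where the $y_i$ form a unit rate Poisson process and the marks $E_i$ are independent standard exponentials. Let $\beta_0=0.45$, and let $X(s,t)=\xi(s)$ be a continuous centered Gaussian field with covariance $c$. All fields have finite range of dependence, and $Ee^{\theta Z}<\infty$ for $\theta<1$. So LG's assumptions hold if (A.1) is required only near $\beta_0$, with $C=2.1$.

By (C.1) and (B.2), the total mass $\zeta(T^2)$ is $O_p(\delta)$. Let $y$ be the point $y_i\in[1,n-1]^2$ with the largest mark, which is $\log a+O_p(1)$. Replace $\xi$ by $\xi+c(\cdot-y)$. Given $Z$, the likelihood ratio is $\exp\{\xi(y)-1/2\}$, whose second moment is $e$. Hence $\zeta(T^2)=O_p(\delta)$ in the shifted model as well.

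The shifted process can be built by adding to $N$ Poisson events of intensity $\Lambda(e^{c(s-y)}-1)$. This adds $k\ge a^{0.45}e^{-O_p(1)}$ events within distance $1/2$ of $y$. Cover that disc by $O(\delta^{-2})$ squares of side $\delta/2$. By the Cauchy–Schwarz inequality, the new events form at least $c_0\delta^2k^2-k$ ordered pairs in $\mathcal P$, for a constant $c_0>0$. Thus $\zeta(T^2)$ increases by at least $a^{-0.1}e^{-O_p(1)}$. This is not $O_p(a^{-1/8})$, a contradiction.

**Example 2 ($p=\infty$ with a common Lipschitz constant).** Replace $Z$ by $\min(Z,1)$, and take $\beta_0=0$ and $\gamma_0=0$, so that $\lambda=1$. Let
$$\psi_j(t)=\sqrt2\cos(\pi jt),\qquad\omega_j=2^{-j},\qquad C_j(u)=\omega_jc(u/\omega_j).$$
Then $0\le\omega_j-C_j(u)\le\min(\omega_j,\frac32|u|)$. All of LG's assumptions hold, with (A.1) valid for every $\beta$.

By Section B.4, $\|\zeta_2+\zeta_3\|_{K,2}=o_p(\delta)$. Since $\zeta_1$ is nonrandom, (C.1) forces $\|\zeta_1\|_{K,2}=O(\delta)$. On the other hand, $\|R(u,\cdot)-R_0\|_\infty\lesssim\delta\log(1/\delta)$ for $|u|<\delta$. So, uniformly on $T^2$,
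$$\zeta_1=-e^{R_0}\sum_jd_j\,\psi_j\otimes\psi_j+o(\delta),\qquad d_j=a_\delta^{-1}\iint_{\mathcal P}\{\omega_j-C_j(s_2-s_1)\}\,ds_1ds_2,$$
and $d_j/\delta\to1$ for each fixed $j$. Apply the second inequality of (B.2) to a spline approximation of $e^{-R_0}\sum_{j\le J}\psi_j\otimes\psi_j$. Dividing by $\delta$ and letting $n\to\infty$ gives $J\le C\sqrt J$ for every $J$, with $C$ independent of $J$. This is a contradiction.
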